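# Contraction towards Maximal Cliques: A Short Proof of Bomze's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Add one half of the identity to the adjacency matrix of a finite simple graph, and maximize the resulting quadratic form over the standard simplex. Bomze proved that the local maximizers, the strict local maximizers and the asymptotically stable points of the replicator dynamics are all precisely the barycentres of maximal cliques. We give a short, self-contained proof, in discrete and in continuous time. Its main step shows that, near the barycentre of a maximal clique, the replicator map shrinks an explicit piecewise linear distance to that point. No stability theorem, convergence theorem or sufficient optimality condition is used. The proof also gives a local exponential rate of convergence which depends only on the size of the clique.

**Key words:** maximum clique; regularized Motzkin–Straus program; replicator dynamics; asymptotic stability

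## 1. Introduction

Let $\mathcal G$ be a simple undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge1$, with adjacency matrix $A_{\mathcal G}$. A *clique* is a set of pairwise adjacent vertices. It is *maximal* if no vertex can be added to it, and *maximum* if no clique has more vertices. We write $e_i$ for the standard basis vectors, $e$ for their sum, and a prime for transposition. The standard simplex and the barycentre of a non-empty set $\sigma\subseteq\mathcal V$ are

$$S^n=\{y\in\mathbb R^n_+ : e'y=1\},\qquad b_\sigma=\frac1{\#\sigma}\sum_{i\in\sigma}e_i .$$

Motzkin and Straus [11] expressed the clique number through the maximum of $y'A_{\mathcal G}y$ over $S^n$. The maximizers of this form need not be supported on cliques. Taking up an exercise of Comtet [5], Bomze [3] removed this defect by studying

$$f(y)=y'Ay\to\max!\quad\text{subject to } y\in S^n \tag{1.1}$$

with

$$A=[a_{ij}]=A_{\mathcal G}+\tfrac12 I_n . \tag{1.2}$$

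His main result [3, Theorem 9] identifies the barycentres of maximal cliques with the local solutions, the strict local solutions, and the asymptotically stable points of the replicator dynamics.

The original proof verifies evolutionary stability and then appeals to the stability theory of evolutionary games. It also uses a characterization for general symmetric matrices [3, Theorem 3]. The proof of that characterization draws on the convergence theorem of Losert and Akin [9] and on a matrix inequality derived from Perron's theorem. Later work treats other regularizations [4, 7, 10]. The proofs in [7, Proposition 2.5] and [10, Theorem 3.1] cover the assertions about local solutions, by way of second-order sufficient conditions. To recover the whole theorem from them, one still needs the general link between maximizers and dynamics.

Here we go directly from the clique to the dynamics. A point can differ from $b_\sigma$ in two ways: it can have mass outside $\sigma$, and its coordinates in $\sigma$ can be unequal. Near $b_\sigma$, maximality of $\sigma$ makes the first defect shrink. Completeness of $\sigma$ makes the second shrink, up to an error controlled by the first. A weighted sum of the two therefore decays exponentially. Strict local optimality then follows because $f$ increases along trajectories.

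Section 2 introduces the dynamics and proves this monotonicity. Section 3 proves the theorem, and Section 4 relates the argument to earlier ones. The Appendix, which the main proof does not use, gives a short proof of the characterization for general matrices as well.

## 2. Replicator Dynamics on the Standard Simplex

In this section $A$ is any symmetric non-negative matrix, and we consider points $y\in S^n$ with $f(y)>0$. For (1.2) we have $0<f\le1$ on all of $S^n$. Define $T(y)\in S^n$ by

$$T(y)_i=\frac{y_i(Ay)_i}{f(y)} .$$

The *replicator dynamics* in continuous and in discrete time are

$$\dot y_i=y_i[(Ay)_i-f(y)],\quad\text{that is,}\quad \dot y=f(y)[T(y)-y], \tag{2.1}$$

$$y(t+1)=T(y(t)). \tag{2.2}$$

Both keep trajectories in $S^n$, and their *stationary points* are the fixed points of $T$. As in [3], a stationary point is *asymptotically stable* if it attracts all trajectories starting in some neighbourhood of it in $S^n$.

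We need one classical fact [1, 8, 12], which follows from the inequality of arithmetic and geometric means for three numbers.

**LEMMA 1.** *Under (2.1) or (2.2), $f$ is non-decreasing along trajectories. If $y(0)$ is not stationary, then $f(y(t))>f(y(0))$ for all $t>0$.*

*Proof.* Under (2.1) we have $\frac{d}{dt}f(y)=2\sum_i y_i[(Ay)_i-f(y)]^2$, which is positive unless $y$ is stationary.

For (2.2), let $\tau$ be the support of $T(y)$ and put $\rho_i=(Ay)_i/f(y)>0$ for $i\in\tau$. The weights $w_{ij}=a_{ij}y_iy_j$ are symmetric and vanish outside $\tau\times\tau$. Summation over $\tau\times\tau$ gives

$$\sum w_{ij}=f(y),\qquad \sum w_{ij}\rho_i\rho_j=f(T(y)),\qquad \sum \frac{w_{ij}}{\rho_i}=f(y)\sum_{i\in\tau}y_i\le f(y).$$

Hence

$$f(T(y))-f(y)\ \ge\ \sum w_{ij}\Big(\rho_i\rho_j+\frac1{\rho_i}+\frac1{\rho_j}-3\Big)\ \ge\ 0,$$

because three positive numbers with product $1$ have sum at least $3$. If $f(T(y))=f(y)$, then $\rho_i=1$ whenever $w_{ij}>0$ for some $j$, that is, for every $i\in\tau$. Then $T(y)$ agrees with $y$ on $\tau$, and since both lie in $S^n$, they are equal. □

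## 3. Contraction towards a Maximal Clique

Now let $A$ be given by (1.2). For a maximal clique $\sigma$ of size $k$ and $y\in S^n$, put

$$s(y)=\sum_{r\notin\sigma}y_r,\qquad d(y)=\max_{i,j\in\sigma}(y_i-y_j),\qquad L(y)=d(y)+4k\,s(y).$$

The function $L$ is convex and piecewise linear, and $L(b_\sigma)=0$. The coordinates of $y$ in $\sigma$ lie within $d(y)$ of their mean $(1-s(y))/k$, and the others are at most $s(y)$. Therefore

$$\|y-b_\sigma\|_\infty\le L(y). \tag{3.1}$$

**LEMMA 2.** *Let $\sigma$ be a maximal clique of size $k$, let $y\in S^n$, and put $m=\min_{i\in\sigma}y_i$. Then*

$$f(y)\,L(T(y))\le\Big(1-m+\frac1{4k}\Big)L(y).$$

*Proof.* Write $s=s(y)$ and $d=d(y)$. By maximality, each $r\notin\sigma$ has a non-neighbour in $\sigma$, so $(Ay)_r\le1-m$. Thus

$$f(y)\,s(T(y))\le(1-m)s. \tag{3.2}$$

Since $\sigma$ is a clique, $1-\frac12y_i-s\le(Ay)_i\le1-\frac12y_i$ for $i\in\sigma$. For $i,j\in\sigma$ this gives

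$$y_i(Ay)_i-y_j(Ay)_j\le(y_i-y_j)\Big(1-\frac{y_i+y_j}2\Big)+s .$$

The second factor on the right lies in $[0,1-m]$, so

$$f(y)\,d(T(y))\le(1-m)d+s. \tag{3.3}$$

Add $4k$ times (3.2) to (3.3), and use $s\le L(y)/(4k)$. □

**THEOREM 3** (Bomze [3, Theorem 9]). *Let $A$ be given by (1.2), and fix either of the dynamics (2.1), (2.2). For $x\in S^n$, these four statements are equivalent:*

*(a) $x=b_\sigma$ for a maximal clique $\sigma$;*

*(b) $x$ is an asymptotically stable stationary point;*

*(c) $x$ is a strict local solution of (1.1);*

*(d) $x$ is a local solution of (1.1).*

*When they hold, $f(x)=1-\frac1{2k}$ with $k=\#\sigma$. The global solutions of (1.1) are exactly the barycentres of the maximum cliques.*

*Proof.* For every clique $\sigma$ of size $k$ we have $f(b_\sigma)=(k^2-\frac k2)/k^2=1-\frac1{2k}$.

(a) ⇒ (b): Lemma 2 gives $L(T(x))=0$, so $x$ is stationary. The continuous function $1-m+\frac1{4k}-f(y)$ of $y$ equals $-\frac1{4k}$ at $x$. By (3.1), it is at most $-\frac1{5k}$ on the neighbourhood $U=\{y\in S^n:L(y)<\varepsilon\}$ of $x$, if $\varepsilon>0$ is small. Lemma 2 now gives

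$$f(y)\,[L(T(y))-L(y)]\le-\frac{L(y)}{5k}\qquad\text{for } y\in U. \tag{3.4}$$

In discrete time, (3.4) and $0<f\le1$ yield $L(y(t+1))\le(1-\frac1{5k})L(y(t))$ whenever $y(t)\in U$.

In continuous time, for $y=y(t)\in U$ and $h\searrow0$ we have

$$y(t+h)=(1-hf(y))\,y+hf(y)\,T(y)+o(h).$$

As $L$ is convex and Lipschitz, (3.4) yields $L(y(t+h))\le(1-\frac h{5k})L(y(t))+o(h)$. So the continuous function $L(y(t))\exp(\frac t{5k})$ has non-positive upper right derivative while $y(t)\in U$.

In both cases, $L(y(t))\exp(\frac t{5k})$ cannot increase while $y(t)\in U$. A trajectory starting in $U$ therefore stays there, and

$$\|y(t)-x\|_\infty\le L(y(t))\le L(y(0))\exp\Big(-\frac t{5k}\Big). \tag{3.5}$$

(b) ⇒ (c): If $y\ne x$ is close to $x$, its trajectory converges to $x$. Thus $y$ is not stationary, and Lemma 1 gives $f(y)<f(x)$.

(c) ⇒ (d) is immediate.

(d) ⇒ (a): Let $\sigma$ be the support of $x$. For $i\in\sigma$, any vertex $j\ne i$ and all small $\delta>0$,

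$$0\ge f(x+\delta(e_j-e_i))-f(x)=2\delta\,[(Ax)_j-(Ax)_i]+\delta^2(1-2a_{ij}).$$

Hence $(Ax)_j\le(Ax)_i$. If also $j\in\sigma$, then equality holds by symmetry, and the quadratic term forces $a_{ij}=1$. So $\sigma$ is a clique, and the numbers $(Ax)_i=1-\frac12x_i$, $i\in\sigma$, are all equal. This means $x=b_\sigma$. A vertex $j\notin\sigma$ adjacent to all of $\sigma$ would have $(Ax)_j=1>(Ax)_i$, so $\sigma$ is maximal.

Finally, $f$ attains its maximum on $S^n$, necessarily at a local solution. Since $1-\frac1{2k}$ increases strictly with $k$, the last assertion follows. □

Estimate (3.5) also proves Lyapunov stability. The theorem therefore remains true if, as is common, Lyapunov stability is included in the definition of asymptotic stability.

A reader interested only in (1.1) can omit the dynamics and both lemmas. Let $\sigma$, $k$, $m$ and $s$ be as in Lemma 2. Maximality gives $1-f(y)=\sum_{i,j}(1-a_{ij})y_iy_j\ge\frac12\|y\|_2^2+2ms$. Since $\|y\|_2^2=\|y-b_\sigma\|_2^2+(1-2s)/k$, we obtain

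$$f(b_\sigma)-f(y)\ge\tfrac12\|y-b_\sigma\|_2^2+\Big(2m-\frac1k\Big)s . \tag{3.6}$$

The last term is non-negative near $b_\sigma$, which proves (a) ⇒ (c) directly.

## 4. Relation to Earlier Arguments

The main simplification is in (a) ⇒ (b). Lemma 2 takes the place of evolutionary stability and of the general stability and convergence results used in [3]. Convexity of $L$ lets the same estimate serve both dynamics, without any analysis of limit sets or eigenvalues. For the statements about (1.1) alone, (3.6) takes the place of the sufficient optimality conditions used in [7, 10].

I have not found Lemma 2 in the literature, but its ingredients have precedents. Separating directions within a face from those transversal to it underlies the linearization of Taylor and Jonker [14]. Sandholm [13] adds a large multiple of the mass outside the support to Lyapunov functions for other game dynamics. The spread $d$ is a familiar tool for averaging processes and Markov chains.

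The other steps are known arguments in compact form. The shift of mass in (d) ⇒ (a) comes from [11] and [3]. The discrete part of Lemma 1 goes back to Mulholland and Smith [12], among others, and Kingman [8] gave a short proof by convexity. The three factors used here are adapted from the proof by Hölder's inequality that the three-edge path satisfies Sidorenko's inequality; see [15, Chapter 5].

## Appendix: General Symmetric Matrices

Lemma 1 also yields the stability characterization in [3, Theorem 3] without the convergence theorem of [9]. We combine Lyapunov's usual argument with a reflection that is used for partnership games in [6].

**THEOREM 4.** *Let $A$ be symmetric and non-negative, let $x\in S^n$ satisfy $f(x)>0$, and fix either dynamics. Then $x$ is an asymptotically stable stationary point if and only if it is a strict local solution of (1.1).*

The sign conditions ensure that (2.2) is defined near $x$. For (2.1) they are no restriction, since adding a multiple of $ee'$ to $A$ changes neither the flow on $S^n$ nor the maximizers.

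*Proof.* Necessity is proved exactly as (b) ⇒ (c) above. Conversely, let $x$ be a strict local solution. It is stationary, by Lemma 1 for (2.1). Choose $r>0$ so small that $x$ is the only maximizer of $f$ among the points of $S^n$ within distance $2r$ of it, and that $f(y)>0$ and $y\ge\frac12x$ on $K=\{y\in S^n:\|y-x\|_2\le r\}$.

If $z\in K$ is stationary, then $x'Az=f(z)$, because the support of $z$ contains that of $x$. The point $2z-x$ lies in $S^n$ within distance $2r$ of $x$, and

$$f(2z-x)=4f(z)-4x'Az+f(x)=f(x).$$

Hence $z=x$.

Let $\Phi$ be $T$ or the time-one map of (2.1). It is continuous on $K$ and fixes $x$. By Lemma 1, $f(\Phi(y))>f(y)$ on $K\setminus\{x\}$. The compact neighbourhoods $K_\delta=\{y\in K:f(y)\ge f(x)-\delta\}$ shrink to $\{x\}$ as $\delta\searrow0$. So for small $\delta>0$, $\Phi$ maps $K_\delta$ into $K$, and hence into $K_\delta$. Along an orbit in $K_\delta$ the values of $f$ converge, so every accumulation point $z$ satisfies $f(\Phi(z))=f(z)$ and equals $x$. Thus the orbit converges to $x$. For (2.1), continuous dependence on initial values extends this to non-integer times. □

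The rest of [3, Theorem 3] restates stationarity in terms of multipliers. The conditions $Ax+\lambda+\mu e=0$ and $\lambda_ix_i=0$ for all $i$ force $\mu=-f(x)$, so they are solvable exactly when $x$ is stationary. Complementarity must be read coordinatewise here, as in [2], because with multipliers of arbitrary sign the weaker condition $\lambda'x=0$ can be met at every point of $S^n$.
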